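# Sharp Differential Privacy Thresholds for the Weight Matrices in LQR Control and Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the privacy budget an agent needs to hide the weight matrix of its infinite-horizon linear quadratic regulator (LQR) cost while keeping that cost within a constant factor of the optimum. Weight matrices are positive definite, may contain cross terms, and are adjacent when they agree, up to scale, within a factor $e^\gamma$. For every controllable plant with $n$ states and $m$ inputs, the threshold is $\epsilon=\gamma mn/2$. Above it, a gain drawn once is $\epsilon$-differentially private for all time, and with high probability its cost ratio is bounded independently of the plant and the weights. Below it, no controller has a bounded ratio, even if only one trajectory is observed: for weights between $I$ and $\kappa I$, the best ratio is $\kappa^{1-2\epsilon/(\gamma mn)+o(1)}$. For $m\le n$ and $36\gamma mn\le\epsilon\le mn$, the minimax expected relative excess cost at the worst initial state has order $(\gamma mn/\epsilon)^2$. For consensus of single integrators in dimension $n\ge2$, with private pairs $(Q_i,R_i)$ and a public broadcast channel, the threshold is $\gamma\lfloor n^2/4\rfloor$. A larger budget suffices on every graph with a spanning tree, and a smaller one fails on a three-agent path. Budgets exactly at the thresholds are not settled.

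## I. Introduction

Vehicles, robots and generators that run optimal controllers reveal their priorities through their motion and their messages. A competitor who recovers the weights of an agent's cost can predict its behavior and exploit it. Differential privacy [1] limits such inference, but it conflicts with the purpose of the controller. The agent must serve its own cost while behaving almost as it would for a different one. The basic question is how much optimality can survive.

Ma, Wang, Spurgeon and Chen [2] proposed treating the LQR weights, up to scale, as the secret, and studied bounded consensus under injected Laplace noise. A later work protects diagonal weights through channel noise [3]. Their performance guarantees concern the consensus or tracking error, not the cost relative to its optimum. The cost of adding noise to shared information in linear quadratic problems is quantified in [4], [5]. Perturbing the objective once was proposed for distributed optimization in [6] and for Markov decision processes in [7]. Camouflage gains against inverse LQR are designed in [8]. Outside privacy, [9] asks how many controllers are needed to serve a family of LQR problems, and gives matching bounds for a family of scalar plants. To our knowledge, the optimal trade-off between the privacy of LQR weights and the LQR cost has not been determined.

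In this paper, we characterize this trade-off. The first three results hold for every controllable plant, with positive definite weights that may contain cross terms.

1. A bounded cost ratio is attainable with high probability if $\epsilon>\gamma mn/2$, and is impossible if $\epsilon<\gamma mn/2$ (Theorems 1 and 3). The impossibility covers nonlinear, time-varying and noise-injecting controllers observed along one trajectory.
2. Below the threshold, we find the exact exponent of the loss. We also find its exact order when all weights between $I$ and $\kappa I$ are mutually adjacent, which is the adjacency of [2] (Corollary 1). For $m\le n$ and $36\gamma mn\le\epsilon\le mn$, we find the minimax excess cost up to absolute constants (Theorem 4).
3. Solving one LQR problem, with a weight built from $m+1$ Gaussian vectors, gives a bounded ratio with high probability at $(1+1/m)(1+m/n)$ times the threshold (Theorem 2).
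4. For the single integrators of [2], with $n\ge2$, an infinite-horizon team cost and a broadcast channel, the threshold in the worst case over graphs is $\gamma\lfloor n^2/4\rfloor$ (Theorem 5). Here there are no cross terms, and only messages are observed.

The main step is Lemma 3. It bounds the number of essentially different gains needed near any weight matrix, with the sharp exponent and uniformly in the plant.

Several tools are borrowed. The lower bounds use packing [10], and [11] relates packing to accuracy in metric spaces up to a constant factor in the budget. The envelope in Algorithm 1 is a variant of the constructions in [12], [13]. Normalizing such an envelope doubles the budget in [13], and we avoid this loss by a Hunt–Stein type of averaging over triangular matrices. Gaussian resampling of a covariance was used for approximate privacy in [14]. Theorem 5(a) uses a Laplace mechanism on a homogeneous space, as in [15].

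**Notation:** $\mathbb S_+^p$ is the set of positive definite $p\times p$ matrices, and $\preceq$ is the semidefinite order. The symbol $\|\cdot\|$ denotes the Euclidean, operator or $\ell_2$ norm. Matrices act on sequences term by term, and $\langle z,w\rangle_W=\sum_{t\ge0}z(t)^\top Ww(t)$, with norm $\|z\|_W$. We write $\Lambda_K=[-K\ \ I]$ and $[s]_+=\max\{s,0\}$. Logarithms are natural. The letter $c$ denotes a positive constant that may change between occurrences.

## II. Problem Formulation

Consider an agent with dynamics

$$x(t+1)=Ax(t)+Bu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m. \tag{1}$$

Put $p=n+m$, $d=mn$ and $z=(x,u)$. The plant and the initial state $x_0$ are public. The secret is the matrix $W\in\mathbb S_+^p$ in the cost $\|z\|_W^2$. Without cross terms, $W=\mathrm{diag}(Q,R)$. Networks are treated in Section III-D.

The following assumption is in force throughout.

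**Assumption 1:** The pair $(A,B)$ is controllable.

Let $\mathcal T$ be the space of square-summable trajectories of (1), and let $\mathcal T_0$ be the subspace with $x(0)=0$.

**Lemma 1 (completion of squares, [16]):** For each $W\in\mathbb S_+^p$ there are $P_W\in\mathbb S_+^n$, $D_W\in\mathbb S_+^m$ and a stabilizing gain $K_W$, all continuous in $W$, such that $C_W=D_W\Lambda_{K_W}$ satisfies

$$\|z\|_W^2=x(0)^\top P_Wx(0)+\|C_Wz\|^2,\qquad z\in\mathcal T.$$

Let $z_W$ be the optimal trajectory from $x_0$. Then $C_Wz_W=0$, and $z_W$ is $W$-orthogonal to $\mathcal T_0$. Moreover, $C_W$ maps $(\mathcal T_0,\|\cdot\|_W)$ isometrically onto $\ell_2$.

A *control law* $\pi$ is any map from initial states to input sequences. If $z^\pi$ is the resulting trajectory, its *cost ratio* is

$$\rho_W(\pi)=\sup_{x_0\ne0}\|z^\pi\|_W^2/\|z_W\|_W^2 .$$

We write $\rho_W(K)$ for the law $u=Kx$. Rescaling $W$ does not change the control problem, so we compare weights in Hilbert's projective metric

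$$h(W,W')=\log\frac{\lambda_{\max}(W^{-1}W')}{\lambda_{\min}(W^{-1}W')}.$$

This metric is invariant under congruence and inversion. The inequality $h(W,W')\le r$ means that, after rescaling $W'$,

$$W\preceq W'\preceq e^rW. \tag{2}$$

In that case $\rho_W\le e^r\rho_{W'}$.

**Definition 1:** Given $\gamma>0$ and a feasible set $\mathcal W\subseteq\mathbb S_+^p$, two matrices $W,W'\in\mathcal W$ are *adjacent* if $h(W,W')\le\gamma$.

If $\gamma$ is at least the diameter of $\mathcal W$, all feasible weights of the agent are adjacent, as in [2]. We use the feasible sets $\mathbb S_+^p$ and $\mathcal W_\kappa=\{W:I\preceq W\preceq\kappa I\}$.

A *mechanism* draws a control law from a distribution that depends on $W$. This includes controllers that inject noise at every step, since the noise seeds can be drawn in advance.

**Definition 2 ([1]):** A mechanism is *$(\epsilon,\delta)$-differentially private at $x_0$* if

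$$\mathbb P_{W'}(\mathcal E)\le e^\epsilon\,\mathbb P_W(\mathcal E)+\delta$$

for all adjacent $W,W'$ and all events $\mathcal E$ determined by the entire trajectory $z^\pi$ from $x_0$. We omit $\delta$ when it is zero. We omit "at $x_0$" when $\mathcal E$ may depend on the trajectories from any finite set of initial states.

Any two matrices are joined by $k=\lceil h(W,W')/\gamma\rceil$ steps of length at most $\gamma$, through the points $W^{1/2}(W^{-1/2}W'W^{-1/2})^{j/k}W^{1/2}$. If these points are feasible, iterating Definition 2 gives

$$\mathbb P_W(\mathcal E)\ge e^{-k\epsilon}\,\mathbb P_{W'}(\mathcal E)-\frac{\delta}{e^\epsilon-1}. \tag{3}$$

**Definition 3:** For $\beta\in(0,1)$, a mechanism is *$(\alpha,\beta)$-optimal at $x_0$* if $\mathbb P_W(\|z^\pi\|_W^2\le\alpha\|z_W\|_W^2)\ge1-\beta$ for every $W\in\mathcal W$.

**Problem 1:** Find the budgets $\epsilon$ for which a private mechanism can be $(\alpha,\beta)$-optimal on $\mathbb S_+^p$ with finite $\alpha$, and quantify the loss of optimality.

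## III. Main Results

### A. Differentially Private LQR Mechanism

We first attach a distribution of good gains to each $W$. For a matrix $C$ with $p$ columns and a parameter $\eta\in(0,1]$, define

$$|C|_W=\sup_{z\in\mathcal T\setminus\{0\}}\frac{\|Cz\|}{\|z\|_W},\qquad [C]_W=\sup_{x_0\ne0}\frac{\|Cz_W\|}{\|z_W\|_W},\qquad \nu_W(C)=\max\Big\{|C|_W,\frac{[C]_W}{\eta}\Big\}.$$

Every vector of $\mathbb R^p$ starts a trajectory in $\mathcal T$, so $|\cdot|_W$ and $\nu_W$ are norms. They coincide when $\eta=1$. Lemma 1 gives $\nu_W(C_W)\le1$. Let

$$\mathcal B_W=\{C\in\mathbb R^{m\times p}:\nu_W(C-C_W)<1/2\}.$$

**Lemma 2:** Every $C\in\mathcal B_W$ has the form $D\Lambda_K$ with $D$ invertible, $K$ stabilizing and $\rho_W(K)\le1+\eta^2$.

*Proof:* As an operator from $\mathcal T_0$ to $\ell_2$, $C$ is within $1/2$ of a surjective isometry. It is therefore invertible, with an inverse of norm at most $2$. For $w\in\mathcal T_0$, the first term of $Cw$ is $Du(0)$, where $D$ is the right $m\times m$ block of $C$. Hence $D$ is invertible and $C=D\Lambda_K$ for some $K$.

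Given $x_0$, choose $w\in\mathcal T_0$ with $Cw=-Cz_W$. Then $z_W+w$ is square-summable and obeys $u=Kx$, so $K$ is stabilizing. Finally,

$$\|w\|_W\le2\|(C-C_W)z_W\|\le\eta\|z_W\|_W,$$

and $w$ is orthogonal to $z_W$. ∎

Let $q_W$ be the density of $K$ when $C$ is uniform on $\mathcal B_W$:

$$q_W(K)=\frac1{\mathrm{vol}\,\mathcal B_W}\int\mathbf 1\{D\Lambda_K\in\mathcal B_W\}\,|\det D|^n\,dD. \tag{4}$$

This density is unchanged by rescaling $W$. By Fatou's lemma it is lower semicontinuous in $(W,K)$, which makes the averages and suprema below measurable. For any such family of densities, define the Shtarkov integral

$$S_q(r)=\sup_W\int\sup_{W':\,h(W,W')\le r}q_{W'}(K)\,dK .$$

It measures how many essentially different gains are used within distance $r$ of one weight matrix.

**Lemma 3:** For $\eta=1$ and all $r\ge0$, $S_q(r)\le c\,e^{rd/2}$, where $c$ depends only on $n$ and $m$.

*Proof:* By John's theorem, every norm on $\mathbb R^p$ is within a factor $\sqrt p$ of a Euclidean norm. Thus there is $\Gamma_W\in\mathbb S_+^p$ such that all row vectors $v$ satisfy

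$$|v|_W^2\le v\Gamma_W^{-1}v^\top\le p\,|v|_W^2. \tag{5}$$

Summing over rows gives $|C|_W^2\le\mathrm{tr}(C\Gamma_W^{-1}C^\top)\le mp\,|C|_W^2$. In the coordinates $C\Gamma_W^{-1/2}$, the set $\mathcal B_W$ therefore contains a Euclidean ball of radius $1/2$ and lies within $\frac32\sqrt{mp}$ of the origin. Its uniform density is at most $c$ times the density of a matrix with independent $\mathcal N(0,\Gamma_W)$ rows.

Let $f_\Gamma$ be the density of $K$ when $C=D\Lambda_K$ has independent $\mathcal N(0,\Gamma)$ rows. This is the matrix angular Gaussian law [17] in the coordinate $K$. We have shown that $q_W\le cf_{\Gamma_W}$. Integrating over $D$ as in (4) yields

$$\begin{aligned}f_\Gamma(K)&=c_0(\det\Gamma)^{-m/2}\det(\Lambda_K\Gamma^{-1}\Lambda_K^\top)^{-p/2}\\&=c_0\det(V_K^\top\Gamma V_K)^{-m/2}\det(\Lambda_K\Gamma^{-1}\Lambda_K^\top)^{-n/2},\end{aligned}$$

where $V_K=[I\ \ K^\top]^\top$ and $c_0$ depends only on $n,m$. The second line uses the Schur complement identity $\det(V_K^\top\Gamma V_K)=\det\Gamma\,\det(\Lambda_K\Gamma^{-1}\Lambda_K^\top)$.

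The density $f_\Gamma$ is unchanged by rescaling $\Gamma$. Replace $\Gamma$ by $\Gamma'$ with $\Gamma\preceq\Gamma'\preceq e^s\Gamma$. In the second line, the first determinant factor does not increase, and the second grows by at most $e^{smn/2}$. Hence

$$f_{\Gamma'}\le e^{h(\Gamma,\Gamma')d/2}f_\Gamma .$$

Under (2), we have $e^{-r}|v|_W^2\le|v|_{W'}^2\le|v|_W^2$, so (5) gives $h(\Gamma_W,\Gamma_{W'})\le r+2\log p$. Thus $q_{W'}\le c\,e^{rd/2}f_{\Gamma_W}$ whenever $h(W,W')\le r$. The right side does not depend on $W'$, and $f_{\Gamma_W}$ integrates to one. ∎

> **Algorithm 1: Differentially private LQR gain**
>
> 1. **Public data:** the plant, a rate $a>0$ and a scale-invariant family of densities $q$.
> 2. The agent forms $\varphi_W(K)=\sup_{W'}e^{-ah(W,W')}q_{W'}(K)$ and $Z_W=\int\varphi_W$.
> 3. It draws $K$ once from the density $\varphi_W/Z_W$.
> 4. It applies $u(t)=Kx(t)$ for all $t$.

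### B. Privacy Analysis

We have $Z_W\ge1$, and $\varphi_{W'}\le e^{a\gamma}\varphi_W$ for adjacent weights. So, provided $Z_W$ is finite, the gain itself is differentially private with budget

$$a\gamma+\min\{a\gamma,\ \log\sup\nolimits_WZ_W\}. \tag{6}$$

The same budget then covers all trajectories. Lemma 3 makes $Z_W$ finite when $a>d/2$, which gives every budget above $\gamma d$. To reach $\gamma d/2$, we modify the family so that $Z_W$ is close to one.

**Lemma 4:** There is $c_1=c_1(n,m)$ with the following property. For all $r_0,\zeta>0$, there is a scale-invariant family of densities $\tilde q$ such that

1. $S_{\tilde q}(r)\le c_1e^{rd/2}$ for all $r\ge0$;
2. $S_{\tilde q}(r_0)\le1+\zeta$;
3. $\tilde q_W$ vanishes outside $\{\rho_W\le\alpha_0\}$, where $\alpha_0$ depends only on $n,m,r_0,\zeta$.

*Proof:* Take $\eta=1$. The positive definite matrices of determinant one carry a congruence-invariant measure. Let $v(r)$ be the measure of a closed $h$-ball of radius $r$, which is finite, right-continuous and independent of the center. Let $\bar q_W$ be the average of $q_{W'}$ over the unit ball around $W$. Then

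$$S_{\bar q}(r)\le\min\{S_q(r+1),\ v(1+r)/v(1)\}. \tag{7}$$

Write $W=U^\top U$, with $U$ lower triangular with positive diagonal. For $\tau\in\mathbb R^p$, put $e^\tau=\mathrm{diag}(e^{\tau_k})$ and $\Psi_\tau(W)=U^\top e^\tau U$. For a large $L$, define

$$\tilde q_W=L^{-p}\int_{\mathcal I}\bar q_{\Psi_\tau(W)}\,d\tau,\qquad\mathcal I=\prod_{k=1}^p[-2kL,-(2k-1)L].$$

On $\mathcal I$ we have $\tau_k-\tau_{k+1}\ge L$ and $h(W,\Psi_\tau(W))\le2pL$. Lemma 2 gives property 3 with $\alpha_0=2e^{1+2pL}$.

For property 1, observe that for $y\in\mathbb R^p$,

$$\sum_{j\le k}(Uy)_j^2=\min_{y_{k+1},\dots,y_p}y^\top Wy .$$

Each of these forms is monotone and homogeneous in $W$. Since $\tau$ is decreasing, summation by parts writes $\Psi_\tau(W)$ as a positive combination of them. Hence $\Psi_\tau$ preserves (2) and does not increase $h$. It follows that $S_{\tilde q}\le S_{\bar q}$. Now (7) and Lemma 3 give property 1, with $c_1$ independent of $L$.

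For property 2, let $W\preceq W'\preceq e^{r_0}W$. The triangular factor of $W'$ is $VU$, where $V$ is lower triangular with singular values in $[1,e^{r_0/2}]$. The diagonal entries of $V$ are its eigenvalues, so $s_k=2\log V_{kk}$ lies in $[0,r_0]$. Write

$$e^{\tau/2}V=(I+\Delta)\,e^{(\tau+s)/2}.$$

Then $\Delta$ is strictly lower triangular, with entries of modulus at most $e^{(r_0-L)/2}$. Consequently,

$$h\big(\Psi_\tau(W'),\Psi_{\tau+s}(W)\big)\le\xi_L,$$

where $\xi_L\to0$ as $L\to\infty$, uniformly in $W,W',\tau$. Therefore

$$\tilde q_{W'}\le L^{-p}\int_{\mathcal I+[0,r_0]^p}\ \sup_{W'':\,h(W'',\Psi_\tau(W))\le\xi_L}\bar q_{W''}\,d\tau .$$

The right side does not depend on $W'$. By (7), its integral over $K$ is at most $(1+r_0/L)^p\,v(1+\xi_L)/v(1)$, which tends to one. ∎

**Theorem 1:** Let $\epsilon>\gamma d/2$ and $d/2<a<\epsilon/\gamma$. With a suitable family from Lemma 4, Algorithm 1 is $\epsilon$-differentially private on $\mathbb S_+^p$. Its gain is almost surely stabilizing, and

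$$\mathbb P_W\big(\rho_W(K)>\alpha\big)\le c\,\alpha^{-(a-d/2)}\qquad\text{for all }W\in\mathbb S_+^p,\ \alpha\ge1.$$

The constant $c$ depends only on $n,m,\epsilon,\gamma,a$.

*Proof:* For an integer $r_0$, split the supremum defining $\varphi_W$ into the ball $h\le r_0$ and the shells $j<h\le j+1$. This gives

$$Z_W\le1+\zeta+\sum_{j\ge r_0}e^{-aj}c_1e^{(j+1)d/2}.$$

Choose $r_0$ and $\zeta$ so that the right side is at most $e^{\epsilon-a\gamma}$. Privacy follows from (6).

If $\rho_W(K)>\alpha_0e^k$ for an integer $k\ge0$, then $\tilde q_{W'}(K)=0$ whenever $h(W,W')\le k$. Since $Z_W\ge1$, such gains have probability at most $\sum_{j\ge k}c_1e^{-aj+(j+1)d/2}$. This is the stated tail bound. In particular, $\rho_W(K)$ is almost surely finite, so $K$ is stabilizing. ∎

We do not claim that Algorithm 1 is efficient. The next mechanism solves only one LQR problem, and for $m\le n$ its budget is at most four times the threshold.

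**Theorem 2:** Let $G\in\mathbb R^{(m+1)\times p}$ have independent standard Gaussian entries, and put $\hat W=W^{1/2}G^\top GW^{1/2}$. Almost surely, minimizing $\|z\|_{\hat W}$ over the trajectories in $\mathcal T$ with a given initial state defines a stabilizing gain $\hat K$. This gain is $\frac12\gamma(m+1)(n+m)$-differentially private. For each $\beta\in(0,1)$ there is $\alpha=\alpha(n,m,\beta)$ such that $\mathbb P_W(\rho_W(\hat K)\le\alpha)\ge1-\beta$ for all $W$.

*Proof:* The gain depends only on the direction $\Theta$ of $GW^{1/2}$. Relative to the uniform law on the Frobenius sphere, this direction has the scale-invariant density

$$(\det W)^{-(m+1)/2}\,\big(\mathrm{tr}\,\Theta W^{-1}\Theta^\top\big)^{-(m+1)p/2}.$$

Under (2) with $r=\gamma$, the two factors move in opposite directions, each by at most $e^{\gamma(m+1)p/2}$. This proves privacy.

Let $\mathcal L_\theta=W^{1/2}\ker[e^{\mathrm i\theta}I-A\ \ {-B}]\subset\mathbb C^p$, which has dimension $m$ by controllability. Let $\sigma_\theta$ be the minimum of $\|Gv\|$ over unit vectors $v\in\mathcal L_\theta$, and put $\sigma=\min_\theta\sigma_\theta$. Parseval's identity gives $\|w\|_{\hat W}\ge\sigma\|w\|_W$ on $\mathcal T_0$.

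If $\sigma>0$, the minimizer $\hat z$ exists, is unique and is linear in $x_0$. Its tails are also minimizers, so it is generated by a static gain. Orthogonality gives $\|\hat z-z_W\|_{\hat W}\le\|z_W\|_{\hat W}$, and hence

$$\rho_W(\hat K)\le1+\|G\|^2/\sigma^2. \tag{8}$$

Fix $\theta$. By selecting a minor of largest modulus and permuting coordinates, we obtain a basis $\left[\begin{smallmatrix}I\\Y\end{smallmatrix}\right]$ of $\mathcal L_\theta$ with $|Y_{ij}|\le1$. Its image under $G=[G_1\ G_2]$ is $X=G_1+G_2Y$. Let $\delta_j$ be the distance of column $j$ of $X$ from the span of the earlier columns. The product of the singular values of $X$ is $\prod_j\delta_j$, so $\sigma_\theta\ge c\|G\|^{1-m}\prod_j\delta_j$.

Given $G_2$ and the earlier columns, $\delta_j=\|\Pi(g+y)\|$. Here $g$ is a real standard Gaussian vector, $y$ is fixed, and $\Pi$ is an orthogonal projector of rank at least two. Thus $\delta_j^2\ge(g-g_0)^\top(\mathrm{Re}\,\Pi)(g-g_0)$ for some real $g_0$. The $m+1$ eigenvalues of $\mathrm{Re}\,\Pi$ lie in $[0,1]$ and sum to at least two, so two of them are at least $1/m$. The conditional probability of $\delta_j\le s$ is therefore at most $ms^2/2$. It follows that $\mathbb E\prod_j\delta_j^{-3/2}\le c$, and

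$$\mathbb P(\sigma_\theta\le s,\ \|G\|\le b)\le c_b\,s^{3/2},$$

where $c_b$ depends only on $n,m,b$.

The entries of the orthogonal projector onto $\mathcal L_\theta$ are bounded by one. They are ratios of trigonometric polynomials whose degrees are bounded in terms of $n$. Their real and imaginary parts are thus monotone on a bounded number of arcs, and the projector traces a curve of length at most $c(n,m)$.

For $s\le1/2$, take an $s$-net of this curve with at most $c/s$ points. If $\sigma\le s$ and $\|G\|\le b$, then $\sigma_\theta\le2(1+b)s$ at some net point. Hence

$$\mathbb P(\sigma\le s)\le\mathbb P(\|G\|>b)+c_b\,s^{1/2}.$$

Choosing $b$ large and then $s$ small shows that $\sigma>0$ almost surely, and (8) gives the bound on the ratio. ∎

### C. Performance Analysis

We now show that the threshold in Theorem 1 cannot be lowered for any controllable plant.

**Theorem 3:** Let $x_0\ne0$, $\kappa\ge2$ and $k=\lceil(\log\kappa)/\gamma\rceil$. If a mechanism on $\mathcal W_\kappa$ is $(\epsilon,\delta)$-differentially private at $x_0$ and $(\alpha,\beta)$-optimal at $x_0$, then

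$$\alpha\ge c\,\kappa\Big[(1-\beta)e^{-k\epsilon}-\frac{\delta}{e^\epsilon-1}\Big]_+^{2/d}, \tag{9}$$

where $c$ depends only on $A,B,x_0$. In particular, if $\delta=0$ and $\epsilon<\gamma d/2$, no finite $\alpha$ is possible on $\mathbb S_+^p$.

Suppose also that $\mathrm{rank}\,B=m\le n-2$. Then, for a suitable $x_0$, (9) holds with $m(n-m-1)$ in place of $d$ when only the matrices $\mathrm{diag}(Q,I)\in\mathcal W_\kappa$ are feasible.

*Proof:* We first find a gain whose state trajectory from $x_0$ spans $\mathbb R^n$, following [18]. Suppose $x(0),\dots,x(j)$ are independent and span a proper subspace. If no input moves $x(j+1)$ out of this subspace, then it contains the range of $B$ and is $A$-invariant. This contradicts controllability. So there is a trajectory with $n$ independent states, and some linear gain produces these states.

The determinant of the first $n$ states is therefore a nonzero polynomial in $K$. Stabilizing gains form a nonempty open set. Hence there is a closed ball $\mathcal K$ of stabilizing gains on which the determinant does not vanish.

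Let $z^K=(x^K,Kx^K)$ be the trajectory from $x_0$ under $K$. By compactness, there is $b\ge1$ such that all $K\in\mathcal K$, $w\in\mathcal T_0$ and $E\in\mathbb R^{m\times n}$ satisfy

$$\|z^K\|^2\le b,\qquad\|\Lambda_K\|^2\le b,\qquad\|w\|\le b\|\Lambda_Kw\|,\qquad\|E\|\le b\|Ex^K\|.$$

Put $s=(\kappa-1)/b$ and $W_K=I+s\Lambda_K^\top\Lambda_K\in\mathcal W_\kappa$. The optimal cost for $W_K$ is at most $b$. So the event $\mathcal E_K=\{\|z\|_{W_K}^2\le\alpha b\}$ has probability at least $1-\beta$ under $W_K$. On this event,

$$\|z-z^K\|\le b\|\Lambda_Kz\|\le b\sqrt{\alpha b/s}.$$

If $\mathcal E_K$ and $\mathcal E_{K'}$ intersect, then

$$\|K-K'\|\le b\|(K-K')x^K\|=b\|\Lambda_{K'}(z^K-z^{K'})\|\le c\sqrt{\alpha/\kappa}.$$

By comparing volumes, $\mathcal K$ contains at least $c(\kappa/\alpha)^{d/2}$ gains whose events are pairwise disjoint. The matrices $W_K^{j/k}$ are feasible. By (3), each event has probability at least the bracket in (9) under $W=I$. These probabilities sum to at most one, which proves (9).

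For the last claim, choose orthogonal coordinates $x=(\xi,v)$ in which the input acts only on $v\in\mathbb R^m$. The subsystem with state $\xi$ and input $v$ is controllable. Apply the construction to it with some $\xi_0\ne0$, and let $K_0$ be the center of $\mathcal K$. Take $x_0=(\xi_0,K_0\xi_0)$ and the weights $\mathrm{diag}(W_K,I)$, restricted to gains with $K\xi_0=K_0\xi_0$.

These gains form a ball of dimension $m(n-m-1)$. The input that keeps $v=K\xi$ is a fixed linear function of consecutive states, so the optimal costs remain bounded. The same count applies. ∎

**Remark 1:** A small $\delta$ does not remove the obstruction. Let $\epsilon<\gamma d/2$. Apply (9) with the largest $\kappa'\le\kappa$ for which the first term in the bracket is at least twice the second. This gives

$$\alpha\ge c\,\min\{\kappa,\delta^{-\gamma/\epsilon}\}^{1-2\epsilon/(\gamma d)},$$

with $c$ independent of $\kappa$ and $\delta$. If no $\kappa'\ge2$ qualifies, the bound follows from $\alpha\ge1$.

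**Corollary 1:** Fix $x_0\ne0$ and $\beta$. Let $\alpha^*(\kappa)$ be the infimum of $\alpha$ over mechanisms on $\mathcal W_\kappa$ that are $\epsilon$-differentially private and $(\alpha,\beta)$-optimal at $x_0$.

(a) For fixed $\epsilon$ and $\gamma$,

$$\lim_{\kappa\to\infty}\frac{\log\alpha^*(\kappa)}{\log\kappa}=\Big[1-\frac{2\epsilon}{\gamma mn}\Big]_+ .$$

(b) If all pairs in $\mathcal W_\kappa$ are adjacent, then $\alpha^*(\kappa)$ is within constant factors of $\max\{1,\kappa e^{-2\epsilon/(mn)}\}$, uniformly in $\kappa\ge2$ and $\epsilon>0$.

*Proof:* The lower bounds follow from (9), with $k=1$ in (b).

For the upper bounds, replace $W$ by $W^\theta$ with $\theta\in[0,1]$. This power is operator monotone, so $h(W^\theta,W'^\theta)\le\theta h(W,W')$. Also $h(W,W^\theta)\le(1-\theta)\log\kappa$, so the replacement multiplies the cost ratio by at most $\kappa^{1-\theta}$. Part (a) follows from Theorem 1 with $\theta\gamma$ in place of $\gamma$, for any $\theta\in(0,1]$ with $\theta<2\epsilon/(\gamma d)$.

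For (b), take $\eta=1$ and $g=\sup\{q_{W'}:h(I,W')\le\theta\log\kappa\}$. Draw the gain from $(1-\beta)q_{W^\theta}+\beta g/\int g$. The ratio of any two such densities is at most $\beta^{-1}\int g\le c\beta^{-1}\kappa^{\theta d/2}$. The cost ratio is at most $2\kappa^{1-\theta}$ with probability at least $1-\beta$. Choose the largest $\theta\in[0,1]$ with $c\beta^{-1}\kappa^{\theta d/2}\le e^\epsilon$. If there is none, then $e^\epsilon<c/\beta$, and the fixed gain $K_I$, whose ratio is at most $\kappa$, suffices. ∎

Well above the threshold, the ratio approaches one at a rate whose order does not depend on the plant.

**Theorem 4:** Let $m\le n$ and $36\gamma d\le\epsilon\le d$. There are absolute constants $c_-,c_+>0$ such that

$$c_-\Big(\frac{\gamma mn}{\epsilon}\Big)^2\le\ \inf\,\sup_{W\in\mathbb S_+^p}\mathbb E_W[\rho_W(\pi)-1]\ \le c_+\Big(\frac{\gamma mn}{\epsilon}\Big)^2,$$

where the infimum is over all $\epsilon$-differentially private mechanisms.

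*Proof: Upper bound.* Run Algorithm 1 with the family (4), $a=\epsilon/(2\gamma)$ and $\eta=9mp/a$. Since $mp\le2d$, we have $\eta\le36\gamma d/\epsilon\le1$.

Suppose (2) holds with $r=j\eta$, where $j\ge1$ is an integer, and put $\lambda=e^j$. Then $e^{r/2}\le\lambda$, and convexity gives $e^r-1\le\eta(\lambda-1)$. For $w=z_{W'}-z_W\in\mathcal T_0$, the two orthogonality relations yield

$$\|w\|_{W'}^2=-\langle z_W,w\rangle_{W'-W}\le(e^r-1)\|z_W\|_W\|w\|_W .$$

Thus $\|w\|_W\le\|w\|_{W'}\le\eta(\lambda-1)\|z_W\|_W$. We also have

$$\|z_W\|_W\le\|z_{W'}\|_{W'}\le\lambda\|z_W\|_W,\qquad|C|_{W'}\le|C|_W\le\lambda|C|_{W'}.$$

By the triangle inequality,

$$[C]_{W'}\le[C]_W+\eta(\lambda-1)|C|_W,\qquad[C]_W\le\lambda[C]_{W'}+\eta(\lambda-1)|C|_{W'}.$$

Hence $\nu_{W'}\le\lambda\nu_W$ and $\nu_W\le2\lambda\nu_{W'}$. The set $\mathcal B_{W'}$ therefore lies in $\{\nu_W\le3\lambda\}$ and contains a translate of $\{\nu_W<1/(2\lambda)\}$. Comparing volumes in (4) gives

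$$S_q(j\eta)\le(6e^{2j})^{mp}.$$

In particular $Z_W<\infty$, and (6) proves privacy.

If $q_{W'}(K)>0$, Lemma 2 and the bound on $w$ show that the trajectory $z$ under $K$ satisfies $\|z-z_W\|_W\le2\eta\lambda\|z_W\|_W$. Thus $\rho_W(K)-1\le4\eta^2e^{2j}$. Splitting the supremum in $\varphi_W$ into shells of width $\eta$, we obtain

$$\mathbb E_W[\rho_W-1]\le4e^2\eta^2+4\eta^2\sum_{j\ge2}e^{2j}e^{-9mp(j-1)}(6e^{2j})^{mp}\le30\eta^2 .$$

The last step uses $mp\ge2$, which bounds the $j$th term by $e^{-2.4(j-1)}$.

*Lower bound.* Public feedback and changes of state and input coordinates act on $W$ by congruence, so they leave the problem unchanged. Deadbeat feedback makes $A$ nilpotent. A similarity then makes $A$ arbitrarily small, and rescaling the input does the same for $B$. With $s=\gamma d/(4\epsilon)\le1/4$, we may thus assume that $F=[A\ \ B]$ satisfies $\|F\|^2\le s/4$.

Every $K$ with $\|K\|\le s$ is then stabilizing. For such $K$, put

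$$W_K=\mathrm{diag}(I,0)+\Lambda_K^\top\Lambda_K-F^\top F .$$

We have $\|W_K-I\|\le3s/2$, so $h(I,W_K)\le4s$. Telescoping gives $\|z\|_{W_K}^2=\|x_0\|^2+\|\Lambda_Kz\|^2$ on $\mathcal T$. Hence $\rho_{W_K}(\pi)-1\ge\|u(0)-Kx_0\|^2$ for every unit vector $x_0$.

Put $\sigma=e^{-3}s$. By volume, there are at least $e^{3d}$ such gains at pairwise distance at least $\sigma$. For each pair, select a unit vector on which their difference attains its norm. Let $\mathcal E_K$ be the event that $\|u(0)-Kx_0\|<\sigma/2$ for all selected $x_0$. These events are disjoint.

If the expected excess were always at most $\sigma^2/8$, Markov's inequality would give $\mathbb P_{W_K}(\mathcal E_K)\ge1/2$. Since $\epsilon\lceil4s/\gamma\rceil\le2d$, (3) would give $\mathbb P_I(\mathcal E_K)\ge e^{-2d}/2$. These probabilities would sum to at least $e^d/2>1$, a contradiction. ∎

### D. Consensus Analysis

We return to the agents of [2]. They obey $x_i(t+1)=x_i(t)+u_i(t)\in\mathbb R^n$ for $i=1,\dots,N$, and their initial states are public. The in-neighbor sets $\mathcal N_i$ come from a directed graph with a spanning tree. Agent $i$ holds a positive definite $W_i=\mathrm{diag}(Q_i,R_i)$, normalized to trace one as in [2]. We evaluate the accumulated team cost $J=\sum_iJ_i$, where

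$$J_i=\|u_i\|_{R_i}^2+\sum_{j\in\mathcal N_i}\|x_i-x_j\|_{Q_i}^2,$$

and denote its minimum by $J^*$.

In a *protocol*, the agents use independent private randomness and learn about one another only through messages on a public broadcast channel. The protocol is $\epsilon$-differentially private if the entire message transcript satisfies Definition 2 when one $W_i$ is replaced by an adjacent one. The eavesdropper does not see the states, so each agent may use its true weights in its own input.

**Theorem 5:** Let $n\ge2$ and $\beta\in(0,1)$.

(a) If $\epsilon>\gamma\lfloor n^2/4\rfloor$, there is an $\epsilon$-differentially private protocol, with one broadcast per agent, that reaches exact consensus almost surely. With probability at least $1-\beta$, it satisfies $J\le\alpha J^*$ for all initial states, where $\alpha$ depends only on $n,N,\epsilon/\gamma,\beta$.

(b) If $\epsilon<\gamma\lfloor n^2/4\rfloor$, consider the path $1\to2\to3$ with $x_1(0)=0$ and $x_2(0)=x_3(0)=\mathbf 1$. For every $\epsilon$-differentially private protocol and every finite $\alpha$, there are weights for which $\mathbb P(J\le\alpha J^*)<1-\beta$.

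Part (b) needs a packing without cross terms. We obtain it by separating time scales.

**Lemma 5:** Consider one single integrator in dimension $n\ge2$ with $x(0)=\mathbf 1$. For each $b\ge1$ there is $c_b>0$, depending only on $n$ and $b$, with the following property. For every $s\ge1$, there are at least $c_bs^{\lfloor n^2/4\rfloor}$ weights $W=\mathrm{diag}(Q,R)$ such that

1. all lie within distance $\log(9s)$ of one matrix $W_0=\mathrm{diag}(Q_0,R_0)$;
2. each has optimal cost at most $8n$;
3. no trajectory has cost at most $b$ for two of them.

*Proof:* Let $k=\lfloor n/2\rfloor$, $l=n-k$ and $\omega_j=L^{-j}$. Here $L$ is chosen large after $b$ and $s$. The symbol $o(1)$ refers to $L\to\infty$, uniformly over the matrices and trajectories considered. Split $\Omega=\mathrm{diag}(\omega_j)=\mathrm{diag}(\Omega_1,\Omega_2)$ into blocks of sizes $k$ and $l$.

For $F\in\mathbb R^{k\times l}$ and $G\in\mathbb R^{l\times k}$ of norm at most $1/2$, set

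$$M=\begin{bmatrix}I&\sqrt s\,\Omega_1^{-1/2}F\Omega_2^{1/2}\\ \sqrt s\,\Omega_2^{1/2}G\Omega_1^{-1/2}&I\end{bmatrix},\qquad Q=M^\top\Omega M,\qquad R=M^\top\Omega^{-1}M .$$

Since $M=I+o(1)$, the coordinates $y=Mx$ satisfy $y_j(0)\in[1/2,2]$. The trajectory $y_j(t)=(1-\omega_j)^ty_j(0)$ costs at most $8n$, which proves property 2.

Take $Q_0=\mathrm{diag}(\Omega_1/s,\Omega_2)$ and $R_0=\mathrm{diag}(\Omega_1^{-1},\Omega_2^{-1}/s)$. Put $(\xi_1,\xi_2)=Q_0^{1/2}x$ and $(v_1,v_2)=R_0^{1/2}u$. The cost is $\|f\|^2+\|g\|^2$, where

$$\begin{aligned}f&=\Omega^{1/2}Mx=\big(\sqrt s\,(\xi_1+F\xi_2),\ \ \xi_2+s\Omega_2G\Omega_1^{-1}\xi_1\big),\\ g&=\Omega^{-1/2}Mu=\big(v_1+s\Omega_1^{-1}F\Omega_2v_2,\ \ \sqrt s\,(v_2+Gv_1)\big).\end{aligned} \tag{10}$$

The matrices $s\Omega_2G\Omega_1^{-1}$ and $s\Omega_1^{-1}F\Omega_2$ have norm at most $s/(2L)$. For $L\ge s$, the maps $\xi\mapsto f$ and $v\mapsto g$ thus have singular values in $[\frac12,\frac32\sqrt s]$. This proves property 1.

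Now take a trajectory of cost at most $b$. We claim that the Gram matrices of the scalar sequences $(f_j)$ and $(g_j)$ are bounded below in terms of $n$ and $b$ only. For $\lambda\in(0,1/2]$, let $\psi_\lambda(t)=\sqrt\lambda(1-\lambda)^t$, which has norm at most one. Summation by parts gives

$$y_j(0)=\sqrt{\lambda/\omega_j}\,\langle\psi_\lambda,f_j\rangle-(1-\lambda)\sqrt{\omega_j/\lambda}\,\langle\psi_\lambda,g_j\rangle .$$

Both inner products have modulus at most $\sqrt b$. With $\lambda_i=16b\omega_i$, the identity gives $\langle\psi_{\lambda_i},f_i\rangle\ge1/(16\sqrt b)$, and $\langle\psi_{\lambda_i},f_j\rangle=o(1)$ for $j>i$. The matrix of these inner products is therefore bounded and triangular up to $o(1)$, with diagonal bounded away from zero. Its inverse is bounded in terms of $n$ and $b$, which proves the claim for $(f_j)$.

With $\lambda_i=\omega_i/(16b)$, we similarly obtain $|\langle\psi_{\lambda_i},g_i\rangle|\ge1/(16\sqrt b)$, and $\langle\psi_{\lambda_i},g_j\rangle=o(1)$ for $j<i$. This proves the claim for $(g_j)$.

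By (10), $\xi_2$ and $v_1$ differ from blocks of $f$ and $g$ by $o(1)$ in $\ell_2$. Their Gram matrices are thus also bounded below. If the same trajectory has cost at most $b$ for $(F',G')$, then (10) gives

$$\|(F-F')\xi_2\|\le2\sqrt{b/s},\qquad\|(G-G')v_1\|\le2\sqrt{b/s}.$$

So $(F,G)$ and $(F',G')$ are within $c(n,b)/\sqrt s$ of each other. The parameter set has dimension $2kl=2\lfloor n^2/4\rfloor$. A maximal subset with larger separation has the required size and satisfies property 3. ∎

*Proof of Theorem 5:* (a) Block-diagonal congruences act transitively on the positive definite matrices $\mathrm{diag}(Q,R)$ of determinant one. Let $\lambda_i$ and $\lambda_i'$ be the logarithms of the eigenvalues of the two blocks. By the eigenvalue Jacobian for symmetric matrices [19], the invariant measure induces the density

$$c\prod_{i<j}\sinh\frac{|\lambda_i-\lambda_j|}2\,\sinh\frac{|\lambda_i'-\lambda_j'|}2$$

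on the hyperplane where these $2n$ numbers sum to zero. Each gap between consecutive $\lambda_i$ is counted at most $\lfloor n^2/4\rfloor$ times in $\sum_{i<j}|\lambda_i-\lambda_j|$. The density is therefore at most $c\,e^{\lfloor n^2/4\rfloor h(I,\cdot)}$. Since $h(I,\cdot)$ is a norm on this hyperplane, $e^{-(\epsilon/\gamma)h(W_i,\cdot)}$ is integrable. By invariance, its integral does not depend on $W_i$.

Agent $i$ draws $\hat W_i$ from the normalized density, rescales it to trace one and broadcasts it. This is $\epsilon$-differentially private by the triangle inequality. The law of $h_i=h(W_i,\hat W_i)$ does not depend on $W_i$, and equality of the traces gives $e^{-h_i}W_i\preceq\hat W_i\preceq e^{h_i}W_i$.

Each agent then applies its part of the optimal team input for the broadcast weights. It follows that $J\le e^{2\max_ih_i}J^*$, which gives the cost bound. Also $J^*<\infty$, because the agents can meet in one step. Hence $J$ is almost surely finite, and $x_i-x_j\to0$ along every edge.

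(b) We may assume $\alpha\ge1$. Apply Lemma 5 with $b=16n(1+12n)\alpha$, and give agent 2 the resulting weights, normalized. Give agent 1 the weight $I/(2n)$. Give agent 3 a multiple of $\mathrm{diag}(I,\tau I)$, with $\tau\le1$ so small that $R_3\preceq R_2$ throughout the finite packing.

Agent 1 can stay at rest while agent 3 copies agent 2. So $J^*$ is at most twice the single-agent optimum for $W_2$.

The pair $z=(x_3-x_1,\,u_3-u_1)$ is a single-integrator trajectory from $\mathbf 1$. We have $W_2\preceq I$, $Q_3\succeq I/(2n)$, $R_1=I/(2n)$ and $\|u_3-u_2\|\le2\|x_3-x_2\|$. Therefore

$$\|z\|_{W_2}\le\sqrt{J_2}+\sqrt5\,\|x_3-x_2\|+\|u_1\|\le\sqrt{(1+12n)J}.$$

Thus $J\le\alpha J^*$ implies that $z$ has cost at most $b$ for the unnormalized weight of agent 2. By Lemma 5, these events are disjoint across the packing.

Agent 2 influences the others only through its messages. Given the transcript, the law of the trajectories of agents 1 and 3 does not depend on $W_2$. Hence $z$ is $\epsilon$-differentially private with respect to $W_2$.

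Suppose the protocol succeeded with probability at least $1-\beta$ for all weights. Applying (3) along block-diagonal paths from $W_0$ would give

$$c_b\,s^{\lfloor n^2/4\rfloor}(1-\beta)\,e^{-\epsilon}(9s)^{-\epsilon/\gamma}\le1 .$$

This fails for large $s$. ∎

## IV. Numerical Example

The following values are evaluated from the theorems and involve no simulation.

A linearized quadrotor has $n=12$ and $m=4$. Hiding a 10% distortion of its weights corresponds to $\gamma=\log1.1$, so the threshold is $24\gamma\approx2.29$. The mechanism of Theorem 2 draws five Gaussian vectors and uses the budget $40\gamma\approx3.81$. With the budget $\epsilon=1$, the best possible cost ratio on $\mathcal W_\kappa$ grows as a power of $\kappa$ with exponent about $0.56$.

For agents in $\mathbb R^3$, as in [2], but with arbitrary positive definite pairs $(Q_i,R_i)$, hiding a factor of two gives the consensus threshold $2\log2\approx1.39$.

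## V. Conclusion

For every controllable plant with general positive definite weights, $\gamma mn/2$ separates the privacy budgets that permit a bounded LQR cost ratio from those that do not. For single-integrator consensus over a broadcast channel, the corresponding value in the worst case over graphs is $\gamma\lfloor n^2/4\rfloor$. In both settings, randomizing once reaches every budget above the threshold, so injecting fresh noise at each step cannot lower it.

Several questions remain open. Budgets exactly at the thresholds are not covered. For general plants without cross terms and with $\mathrm{rank}\,B=m\le n-2$, the threshold is located only between $\gamma m(n-m-1)/2$ and $\gamma mn/2$. The constants have not been optimized, and we do not know an efficient mechanism for budgets arbitrarily close to $\gamma mn/2$.
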